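\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\E}{\mathbb{E}}

\title{Ski Rental with Soft Predictions: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Ski Rental when the skier knows the probability $\alpha$ that the
season ends by the break-even time. Kodialam (2019) states that a truncated
exponential purchase time is optimal, and expresses its competitive ratio
through the Lambert $W$ function. We solve the problem with one elementary
inequality, whose equality case is that algorithm. This proves the stated ratio
for every $\alpha$, and its optimality for $\alpha\le\frac{e-2}{e-1}$. For
$\frac{e-2}{e-1}<\alpha<1$ the optimality claim is false: the same inequality
shows that the optimum is $2-\alpha$, attained by buying at the break-even time.
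\end{abstract}

\section{Introduction}

An online algorithm must commit to decisions before it has seen its whole
input. Competitive analysis protects it against every possible future, while a
learned prediction tells it which futures deserve the most attention. A
prediction in the form of a probability lets us use both: we trust the
probability, and assume the worst about everything it leaves open.

The \emph{Ski Rental Problem} is the basic test case. Skis can be rented for
$\$1$ per day or bought for $\$B$, and the length of the season is unknown. In
hindsight, the right choice depends only on whether the season lasted more than
$B$ days. We ask how well a skier can do who is told the probability $\alpha$
that it lasts at most $B$ days.

\subsection{Prior Work \& Our Contribution}

With no prediction, the best randomized competitive ratio is $\frac{e}{e-1}$ [2].
Purohit, Svitkina and Kumar [3] adapted the classical strategy to a predicted
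season length by moving its cutoff. Kodialam [1] introduced the model studied
here. Let $z^*=z^*(\alpha)$ be the nonnegative root of
\begin{equation}\label{eq:root}
(1-\alpha)(e^{z}-1-z)=\alpha .
\end{equation}
The main theorem of [1] says that it is optimal to draw the purchase time from
the density proportional to $e^{x/B}$ on $[0,Bz^*]$, and that the resulting
worst-case expected competitive ratio is
\begin{equation}\label{eq:claim}
(\alpha-1)\,W_{-1}\big(-e^{1/(\alpha-1)}\big).
\end{equation}

This statement needs a correction. For $\alpha=0.6$, expression
\eqref{eq:claim} is about $1.54$, but a skier who buys at a uniform time in
$[B,1.1B]$ has ratio $0.6\cdot1+0.4\cdot2.05=1.42$. We show that
\eqref{eq:claim} equals $1+(1-\alpha)z^*$, and that the true optimum is
\[
1+(1-\alpha)\min(z^*,1).
\]
We thus prove the theorem wherever it is true, against all randomized
strategies, and determine the optimum everywhere else. Section 2.1 also
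identifies a problem for which \eqref{eq:claim} is the answer for every $\alpha$.

The argument in [1] passes to a Lagrange dual, supposes its constraints tight,
solves a differential equation, minimizes over the cutoff, and invokes strong
duality. Only truncated exponentials are ever compared. The closest lower bounds
we know for arbitrary randomized strategies concern the consistency--robustness
trade-off. Wei and Zhang [4] reduce an infinite linear program to a finite one
and analyze its tight constraints. Bamas, Maggiori and Svensson [5, Appendix D]
restrict the support of the strategy, form the dual of a continuous linear
program, and verify an explicit dual solution. To use either proof here, one
would have to adapt it to a constraint on short seasons only, and then optimize
along the trade-off curve. We replace all of these steps by the single line
\eqref{eq:key}. It requires no linear program, no preliminary modification of
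the strategy, and no minimization over cutoffs, and it gives the upper and lower
bounds together.

The ingredients are standard. Describing a strategy by its probability of having
bought, and buying as fast as a given ratio permits, are the ideas behind the
tight profiles of Lotker, Patt-Shamir and Rawitz [6]. The integrating factor we
use is that of Gr\"onwall's inequality [7]; it plays the role of the dual
solution in [5] and of the adversary's density in [1]. Our split into short and
long seasons appears in [1] and in Shen, Vitercik and Wikum [8], and Sun et al.\ [9]
use a similar split for interval predictions. The best \emph{deterministic}
ratio in our setting is shown in [8] to be
$1+\min\{1-\alpha,\,2\sqrt{\alpha(1-\alpha)}\}$, so the upper bound $2-\alpha$
is already known. We have not seen its conflict with [1] noted, or its optimality
among randomized strategies proved.

\subsection{The Ski Rental Problem}

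We use the continuous model of [1]. Rescaling time and money changes no ratio,
so we take $B=1$. A skier who plans to buy at time $x\in[0,\infty]$, in a season
of length $y\in(0,\infty]$, pays
\[
C(x,y)=\min(x,y)+\mathbf{1}[x<y].
\]
The offline optimum is $OPT(y)=\min(y,1)$.

A strategy is a random purchase time $X$, which need not have a density. For
finite $y$, put
\[
F(y)=\Pr[X<y],\qquad G(y)=\E\max(y-X,0)=\int_0^yF(t)\,dt .
\]
By time $y$ the skier has, in expectation, spent $F(y)$ on buying and saved
$G(y)$ in rent. Hence
\begin{equation}\label{eq:cost}
\E\,C(X,y)=y+F(y)-G(y).
\end{equation}

\subsection{The Competitive Ratio}

The adversary knows the distribution of $X$ and chooses an independent random
season length $Y$ that agrees with the prediction. The skier wishes to minimize
the \emph{worst-case expected competitive ratio}
\[
J(X;\alpha)=\sup_{Y:\ \Pr[Y\le1]=\alpha}\ \E\,\frac{C(X,Y)}{OPT(Y)} .
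\]
No ratio is below $1$. The value $1$ is attained by $X\equiv0$ when $\alpha=0$
and by $X\equiv1$ when $\alpha=1$, so from now on we assume $0<\alpha<1$.

\subsection{Reducing the Adversary's Choices}

The adversary can treat short and long seasons separately. For $y>1$ the
expected ratio is $\E\,C(X,y)\le1+\E X$, with equality at $y=\infty$. For
$y\le1$, by \eqref{eq:cost}, the supremum of the expected ratio is $1+\mu$, where
\begin{equation}\label{eq:mu}
\mu=\sup_{0<y\le1}\frac{F(y)-G(y)}{y}.
\end{equation}
Here $\mu\ge0$, since no ratio is below $1$. Therefore\footnote{In [1] the
adversary must use a density on short seasons. The supremum is the same, because
$F-G$ is left-continuous.}
\begin{equation}\label{eq:J}
J(X;\alpha)=1+\alpha\mu+(1-\alpha)\,\E X .
\end{equation}
In particular, we need only consider strategies for which $\mu$ and $\E X$ are
finite.

\section{Finding the Optimal Strategy from One Inequality}

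The function $G$ is Lipschitz, with $G(0)=0$ and $(e^{-y}G)'=e^{-y}(F-G)$ almost
everywhere. So for every strategy and every $0<z\le1$,
\begin{equation}\label{eq:key}
\boxed{\;z-\E X\ \le\ G(z)\ =\ \int_0^ze^{z-y}\big(F(y)-G(y)\big)\,dy\ \le\ \mu\,(e^z-1-z).\;}
\end{equation}
The first step is $z-X\le\max(z-X,0)$. The last uses $F(y)-G(y)\le\mu y$ and
$\int_0^zye^{z-y}dy=e^z-1-z$.

\paragraph{Lower bound.}
As $z$ runs over $[0,\infty)$, the function $e^z-1-z$ increases strictly from $0$
to $\infty$. So $z^*$ is well defined, and $z=\min(z^*,1)$ satisfies
$(1-\alpha)(e^z-1-z)\le\alpha$. Multiplying \eqref{eq:key} by $1-\alpha$ gives
$(1-\alpha)(z-\E X)\le\alpha\mu$, which by \eqref{eq:J} says that
\begin{equation}\label{eq:lower}
J(X;\alpha)\ \ge\ 1+(1-\alpha)\min(z^*,1).
\end{equation}

\paragraph{Equality.}
For any $z>0$, let $X_z$ have density $ke^x$ on $[0,z]$, where $k=1/(e^z-1)$. On
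$[0,z]$ we have
\[
F(y)-G(y)=k(e^y-1)-k(e^y-1-y)=ky,
\]
and beyond $z$ this difference decreases. Thus $\mu=k$. Since also $X_z\le z$,
every step of \eqref{eq:key} is an equality for $X_z$, even if $z>1$. At $z=z^*$
we get $(1-\alpha)(z^*-\E X_{z^*})=\alpha\mu$, that is,
\begin{equation}\label{eq:upper}
J(X_{z^*};\alpha)=1+(1-\alpha)z^* .
\end{equation}
This meets \eqref{eq:lower} when $z^*\le1$. When $z^*\ge1$, the bound is met by
$X\equiv1$, which has $\mu=0$ and $\E X=1$. \hfill$\square$

\subsection{The Optimal Cutoff and Its Ratio}

It remains to translate into the notation of [1]. By \eqref{eq:root}, we have
$z^*\le1$ exactly when $\alpha\le\alpha_0=\frac{e-2}{e-1}$. Equation
\eqref{eq:root} can also be written $z^*-e^{z^*}=\frac1{\alpha-1}$. So
$w=-e^{z^*}$ satisfies $w\le-1$ and $we^w=-e^{1/(\alpha-1)}$, which is the
definition of $w=W_{-1}(-e^{1/(\alpha-1)})$. Hence $z^*=\frac1{\alpha-1}-w$ and
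$1+(1-\alpha)z^*=(\alpha-1)w$. Restoring the price $B$, we have proved the
following.

\medskip
\noindent\textbf{Theorem.} {\itshape Let $0<\alpha<1$ and
$z^*=\frac1{\alpha-1}-W_{-1}(-e^{1/(\alpha-1)})$. The strategy with density
\[
p(x)=\frac{e^{x/B}}{B(e^{z^*}-1)},\qquad 0\le x\le Bz^*,
\]
has worst-case expected competitive ratio exactly \eqref{eq:claim}. Over all
randomized strategies,
\[
\min_XJ(X;\alpha)=
\begin{cases}
(\alpha-1)\,W_{-1}\big(-e^{1/(\alpha-1)}\big)&\text{if }\alpha\le\frac{e-2}{e-1},\\[3pt]
2-\alpha&\text{if }\alpha>\frac{e-2}{e-1}.
\end{cases}
\]
In the first case $p$ is optimal. In the second, buying at time $B$ is optimal,
and $p$ is worse by $(1-\alpha)(z^*-1)>0$.}
\medskip

Requiring the skier to use a density, as [1] does, leaves the infimum unchanged:
the uniform distribution on $[B,(1+\delta)B]$ has ratio
$2-\alpha+(1-\alpha)\delta/2$.

The proof also shows what \eqref{eq:claim} measures when $\alpha>\alpha_0$.
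Suppose we take the supremum in \eqref{eq:mu} over all $y>0$. Then
\eqref{eq:key} holds for all $z>0$, and each $X_z$ still has $\mu=k$. Choosing
$z=z^*$ shows that $X_{z^*}$ minimizes this modified version of \eqref{eq:J},
with value \eqref{eq:claim}, for \emph{every} $\alpha$. In particular $z^*$ is
always the best cutoff for a truncated exponential, which is the conclusion that
the calculation in [1] supports. In the actual game no short season extends past
time $B$, so delaying a purchase beyond $B$ only adds rent.

Finally, for $\alpha\le\alpha_0$ the optimum equals $1/(1-z^*e^{-z^*})$, which
increases strictly with $z^*\in[0,1]$. After $\alpha_0$ it decreases linearly.
The observation of [1] that $\alpha_0$ is the unique worst prediction, with ratio
$\frac e{e-1}$, therefore remains true.

\subsection{An Optimal Strategy for the Adversary}

The proof did not need a hard distribution, but one can be read from
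\eqref{eq:key}. Take $B=1$ and $z=\min(z^*,1)$ again. Give $Y=\infty$ probability
$1-\alpha$, and spread the remaining mass over $(0,z]$ with density
\[
q(y)=\frac{\alpha\,ye^{z-y}}{e^z-1-z}.
\]
By \eqref{eq:cost} and the identity in \eqref{eq:key}, the expected ratio of any
$X$ against this adversary is
\[
1+\frac{\alpha\,G(z)}{e^z-1-z}+(1-\alpha)\E X\ \ge\ 1+(1-\alpha)\big(G(z)+\E X\big)\ \ge\ 1+(1-\alpha)z,
\]
so the adversary is optimal.

The density proposed in [1] is the case $z=1$, and is thus optimal for
$\alpha\ge\alpha_0$. For $\alpha<\alpha_0$ it is not. Buying at once against it
gives ratio $1+\frac{\alpha}{e-2}$, which is less than the value
$1+\frac{\alpha z^*}{e^{z^*}-1-z^*}$ of the game because $(e^z-1-z)/z$ is
strictly increasing.

\subsection{Sensitivity to Prediction Errors}

Suppose the skier acts on a prediction $\hat\alpha$ while the true probability
is $\alpha$. For a fixed strategy, \eqref{eq:J} is affine in $\alpha$ with slope
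$\mu-\E X$. For $X_z$, equality in \eqref{eq:key} gives
$\mu-\E X_z=k(e^z-z)-z$, and so
\[
J(X_z;\alpha)-J(X_z;\hat\alpha)=(\alpha-\hat\alpha)\,\frac{(1-z)e^z}{e^z-1}.
\]
With $z=z^*(\hat\alpha)$, this is the sensitivity formula of [1]. When
$\hat\alpha>\alpha_0$, the optimal skier uses $X\equiv1$ instead. The slope is
then $-1$, and the ratio is at most $2$ however wrong the prediction is.

The trade-off of [4,5], in continuous time, is another reading of
\eqref{eq:key}. Let $0<z\le1$. A strategy with ratio at most $1/(1-e^{-z})$ on
every short season has $\mu\le1/(e^z-1)$. Its ratio on an endless season is
therefore $1+\E X\ge z/(1-e^{-z})$.

\section{Numerical Examples}

Table 1 evaluates the formulas above at four probabilities. The values $0.15$ and
$0.60$ are those used in the experiments of [1], and they lie on opposite sides
of $\alpha_0$.

\begin{table}[ht]
\caption{Worst-Case Expected Competitive Ratios with a Correct Prediction}
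\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$ & $z^*$ & Truncated Exponential & Buy at Time $B$ & Optimum\\
\midrule
$0.15$ & $0.541$ & $1.460$ & $1.850$ & $1.460$\\
$\alpha_0\approx0.418$ & $1$ & $1.582$ & $1.582$ & $1.582$\\
$0.60$ & $1.347$ & $1.539$ & $1.400$ & $1.400$\\
$0.90$ & $2.528$ & $1.253$ & $1.100$ & $1.100$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

A skier who overpays little on short seasons cannot save much rent on long ones.
Inequality \eqref{eq:key} makes this exact, and it is enough to solve Ski Rental
with a soft prediction. Kodialam's strategy is optimal as long as its cutoff does
not pass the break-even time. Once it would, the skier should give up
randomization and buy at the break-even time.

\section*{References}

\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

[1] Rohan Kodialam (2019) Optimal algorithms for ski rental with soft
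machine-learned predictions. arXiv:1903.00092.

[2] Anna R. Karlin, Mark S. Manasse, Lyle A. McGeoch and Susan Owicki (1994)
Competitive randomized algorithms for nonuniform problems. {\it Algorithmica}
11(6), pp.\ 542--571.

[3] Manish Purohit, Zoya Svitkina and Ravi Kumar (2018) Improving online
algorithms via ML predictions. In {\it NeurIPS}. arXiv:2407.17712.

[4] Alexander Wei and Fred Zhang (2020) Optimal robustness-consistency
trade-offs for learning-augmented online algorithms. In {\it NeurIPS}.
arXiv:2010.11443.

[5] \'Etienne Bamas, Andreas Maggiori and Ola Svensson (2020) The primal-dual
method for learning augmented algorithms. In {\it NeurIPS}. arXiv:2010.11632.

[6] Zvi Lotker, Boaz Patt-Shamir and Dror Rawitz (2008) Rent, lease or buy:
randomized algorithms for multislope ski rental. In {\it STACS}. arXiv:0802.2832.

[7] Thomas H. Gr\"onwall (1919) Note on the derivatives with respect to a
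parameter of the solutions of a system of differential equations. {\it Annals of
Mathematics} 20(4), pp.\ 292--296.

[8] Judy Hanwen Shen, Ellen Vitercik and Anders Wikum (2025) Algorithms with
calibrated machine learning predictions. In {\it ICML}. arXiv:2502.02861.

[9] Bo Sun, Jerry Huang, Nicolas Christianson, Mohammad Hajiesmaili, Adam Wierman
and Raouf Boutaba (2024) Online algorithms with uncertainty-quantified
predictions. In {\it ICML}. arXiv:2310.11558.

\end{document}
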